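# Invariance Does Not Extrapolate: When Every Solution of Nonlinear Invariant Risk Minimization Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant risk minimization (IRM) selects the most accurate predictor whose relation to the label is the same in all training environments. Its aim is low worst-case risk in new environments. For nonlinear representations, some nearly optimal predictor is known to fail, but the behavior of the optimum itself has remained open. We characterize the population optimum over all measurable representations: it minimizes a Lagrangian pointwise, with a multiplier that is a locally bounded function of the prediction. We then show that the optimum fails in the two standard Gaussian models, for every finite number of training environments and almost every choice of them. In classification, every solution has worst-case risk at least that of the best constant predictor. In regression, every solution has infinite worst-case risk, with the same quadratic growth along a sequence of shifts as empirical risk minimization. This includes the example used to introduce IRM. The harmful test environments merely replace the spurious features by independent noise. The results extend to all minimizing sequences, and to IRMv1 at every penalty weight.

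## 1. Introduction

A model trained in a few hospitals, regions or time periods is often deployed in others, where correlations that helped in training no longer hold. Invariant risk minimization (Arjovsky et al. 2019) responds by requiring a representation on which one classifier is optimal in every training environment. Its goal is a small worst-case risk over all environments that preserve the causal mechanism.

For linear representations, finitely many environments in general position suffice (Arjovsky et al. 2019, Rosenfeld et al. 2021). Arjovsky et al. left the nonlinear case open, and also asked what is gained by enforcing invariance against richer classes of classifiers. Rosenfeld et al. set the constrained nonlinear problem aside as difficult to analyze. They instead constructed one predictor that is nearly optimal for a penalized objective and behaves like empirical risk minimization (ERM) far from the training data.

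That construction admits an optimistic reading. The bad predictor could be a near-tie, which exact constraints or more accurate optimization would eliminate. Even an optimum that differs from the causal predictor could stay close enough to it to extrapolate. Two questions therefore remain: *what does nonlinear IRM return when it is solved exactly, and does that predictor have a nontrivial worst-case risk?*

We answer them in two regimes, classification with the logarithmic loss and regression with the squared loss. We work at the population level and allow every measurable representation, so the conclusions concern the objective itself.

**We obtain three results.** **First**, we characterize the optimum. Exact IRM imposes a continuum of constraints, and we prove that they admit a Lagrange multiplier with an explicit local bound (Theorem 1). **Second**, in classification, every solution is no better in the worst case than a predictor that ignores its input (Theorem 2). This holds for almost every finite training set in the model of Rosenfeld et al., however informative the invariant features are. **Third**, in linear Gaussian regression, every solution has infinite worst-case risk for almost every finite training set (Theorem 3). Thus no almost-everywhere general position condition can give unrestricted IRM a worst-case guarantee in these models, and richer invariance constraints do not help.

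Section 2 discusses earlier work. Section 3 sets up the problem and characterizes the optimum. Sections 4 and 5 treat classification and regression. All proofs are in the appendices.

## 2. Related Work

IRM builds on invariant causal prediction (Peters et al. 2016). Exact invariance is equivalent to calibration in every environment (Wald et al. 2021), a connection extended to multicalibration by Wu et al. (2024). We use this equivalence throughout. Positive nonlinear results, such as those of Lu et al. (2021), use other procedures and additional identifiability assumptions.

A second line of work documents failures. Kamath et al. (2021) give discrete examples in which IRMv1 generalizes worse than ERM, and others in which exact IRM selects a suboptimal invariant predictor. Ahuja et al. (2021) show that invariance is insufficient in linear classification without support overlap. The closest work is Rosenfeld et al. (2021, Section 6), to whom we owe the idea of examining regions of small training probability. They show that *some* near-optimal predictor for a *penalized* objective fails. We show that *every* sufficiently accurate solution fails, including for the *exact* objective, although all our training environments have full support.

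Our method is related to two other literatures. Pointwise Lagrangian rules describe optimal fair classifiers that cannot observe the sensitive attribute (Menon and Williamson 2018). The environment plays the role of that attribute here, but the number of constraints is infinite. Multipliers indexed by the action appear in Bayesian persuasion (Kolotilin et al. 2025), with one constraint per action. We have one constraint per prediction and environment, and the main work is to bound the multiplier.

## 3. Preliminaries

### 3.1. Prediction Across Environments

There are $E\ge1$ training environments. In environment $e$, the features $X\in\mathbb R^d$ have density $p_e$, and $\eta_e(x)=\mathbb E_e[Y\mid X=x]$. A *predictor* is a Borel map $f:\mathbb R^d\to I$.

- In **classification**, $Y\in\{0,1\}$, $0<\eta_e<1$, $I=(0,1)$, and $\ell(v,y)=-y\log v-(1-y)\log(1-v)$.
- In **regression**, $\mathbb E_eY^2<\infty$, $I=\mathbb R$, and $\ell(v,y)=(v-y)^2$.

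The risk in an environment $Q$ is $R_Q(f)=\mathbb E_Q\,\ell(f(X),Y)$. The worst-case risk $R^{\rm OOD}(f)$ is its supremum over all environments of the model under study. Put

$$c(x,v)=\sum_e p_e(x)\,\mathbb E_e[\ell(v,Y)\mid X=x],\qquad r(x,v)=\big(p_e(x)(\eta_e(x)-v)\big)_{e\le E}\in\mathbb R^E .$$

The total training risk is $R(f)=\int c(x,f(x))\,dx$. We write $R(v)$ for the training risk of the constant predictor $v$.

### 3.2. Invariant Prediction

#### 3.2.1. Invariance Constraints

IRM minimizes $R(w\circ\Phi)$ over representations $\Phi$ and classifiers $w$ that are optimal on top of $\Phi$ in every training environment. For our losses, optimality means $w(\Phi)=\mathbb E_e[Y\mid\Phi]$, so $f=w\circ\Phi$ is calibrated in each environment. Conversely, such an $f$ is feasible with $\Phi=f$ and $w$ the identity.

**Definition 1 (Exact IRM).** A predictor is *invariant* if $\mathbb E_e[Y\mid f(X)]=f(X)$ for all $e$. The exact IRM objective is $\mathcal J(f)=R(f)$ for invariant $f$, and $\mathcal J(f)=\infty$ otherwise.

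**Definition 2 (Relaxed IRM).** Fix linearly independent continuous functions $g_1,\dots,g_m:I\to\mathbb R$ and a weight $\Lambda\in[0,\infty]$. Let

$$T_j(f)=\int g_j(f(x))\,r(x,f(x))\,dx,\qquad \mathcal J(f)=R(f)+\Lambda\sum_j|T_j(f)|^2,$$

with $\infty\cdot0=0$. We call $f$ *admissible* if $R(f)<\infty$ and these integrals converge absolutely. Otherwise we set $\mathcal J(f)=\infty$.

ERM is the case $\Lambda=0$. IRMv1 is the case $m=1$, with $g_1(v)=\operatorname{logit}v$ in classification and $g_1(v)=2v$ in regression. At $\Lambda=\infty$ it becomes IRM with linear classifiers.

An *IRM objective* is any objective from Definition 1 or 2. Write $\mathcal J^*=\inf\mathcal J$. A *minimizing sequence* satisfies $\mathcal J(f_n)\to\mathcal J^*$, and a *solution* attains $\mathcal J^*$. Every statement about minimizing sequences applies to solutions by taking $f_n=f$.

#### 3.2.2. The Bayes-Optimal Invariant Predictor

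We use the following assumption, which we verify in each model below.

**Assumption 1.**

(a) The label mean $\bar y=\mathbb E_eY$ does not depend on $e$.

(b) The $2E$ functions $p_e$ and $p_e\eta_e$ are linearly independent in $L^1$.

(c) For every $v\in I$, $\ \kappa(v):=\min_{|\xi|=1}\int(\xi\cdot r(x,v))_-\,dx>0$.

Part (c) says that every nontrivial combination of the residuals takes both signs. Given a *multiplier* $\lambda:I\to\mathbb R^E$, define

$$L_\lambda(x,v)=c(x,v)+\lambda(v)\cdot r(x,v),\qquad \phi(x)=\inf_{v\in I}L_\lambda(x,v),\qquad \Delta(x,v)=L_\lambda(x,v)-\phi(x)\ge0 .$$

**Theorem 1 (Bayes-Optimal Invariant Predictors).** *Under Assumption 1, every IRM objective has a Borel multiplier $\lambda$ such that $\phi$ is integrable,*

$$|\lambda(v)|\le\frac{C_0+R(v)}{\kappa(v)}\quad\text{for all }v\in I,\tag{1}$$

$$\int\Delta(x,f(x))\,dx\le\mathcal J(f)-\mathcal J^*\quad\text{for all }f.\tag{2}$$

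*The constant $C_0$ depends only on the training environments. For exact IRM, (2) is an equality whenever $\mathcal J(f)<\infty$. For relaxed IRM, $\lambda=\sum_jb_jg_j$ with $b_j\in\mathbb R^E$.*

An invariant predictor of finite risk therefore solves exact IRM if and only if $f(x)$ minimizes $L_\lambda(x,\cdot)$ for almost every $x$. The right side of (1) is continuous in $v$, so $\lambda$ is bounded on compact subsets of $I$. The same multiplier governs all inputs, however rare they are in training. This is what allows us to determine how solutions extrapolate.

**Remark 1 (Existence).** The value of exact IRM is attained by a randomized predictor. In the Gaussian model of Section 4 with $\dim Z\ge2$, it is attained by a deterministic one. See Appendix A.

## 4. IRM in the Classification Regime

Let $X=(Z,U)$ and $P(Y=1)=\pi\in(0,1)$. Given $Y=y$, the invariant features $Z$ and the spurious features $U$ are independent. The density $h_y$ of $Z$ is the same in every environment, while the density of $U$ may vary. In training environment $e$ it is $q_{e,y}$. All $h_y$ and $q_{e,y}$ are positive. Since predictors are arbitrary Borel maps, observing an injective Borel transformation of $(Z,U)$ changes nothing.

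The *causal predictor* $P(Y=1\mid Z)$ has the same risk in every environment. The best constant predictor has risk $H(\pi)$, where $H$ is the binary entropy. We test predictors in *noise environments* $Q[\nu]$, where $(Z,Y)$ keeps its law and $U\sim\nu$ is independent of it.

### 4.1. Worst-Case Risk of the Solutions

**Definition 3 (Dominant Tails).** Environment 1 has *dominant tails* if, for each $y\in\{0,1\}$, there are absolutely continuous laws $\nu_1^y,\nu_2^y,\dots$ such that, for $U\sim\nu_k^y$ and $k\to\infty$,

$$\frac{q_{1,1-y}(U)}{q_{1,y}(U)}\to0\qquad\text{and}\qquad\frac{\sum_{e\ge2}\big(q_{e,0}(U)+q_{e,1}(U)\big)}{q_{1,1-y}(U)}\to0\qquad\text{in probability.}$$

**Theorem 2 (No Better Than a Constant).** *Suppose that $\log(h_1/h_0)$ is essentially unbounded above and below, that $q_{1,y},\dots,q_{E,y}$ are linearly independent for each $y$, and that environment 1 has dominant tails. Let $\nu_k=(\nu_k^0+\nu_k^1)/2$. For every IRM objective:*

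*(i) Every minimizing sequence satisfies $\liminf_n\sup_kR_{Q[\nu_k]}(f_n)\ge H(\pi)$.*

*(ii) If $f$ is a solution and $\sup_kR_{Q[\nu_k]}(f)<\infty$, then for each $y$ the prediction $f(X)$ converges in probability to a constant under $Q[\nu_k^y]$.*

Thus a solution either has unbounded risk or asymptotically stops using $Z$, in environments where $Z$ carries all the information about the label.

The hypotheses hold generically. In the Gaussian model of Rosenfeld et al. (2021),

$$h_y=\mathcal N\big((2y-1)\mu_c,\sigma_c^2I\big),\qquad q_{e,y}=\mathcal N\big((2y-1)\mu_e,\sigma_e^2I\big),\qquad\mu_c\ne0 .$$

**Corollary 1 (Generic Failure).** *Fix any finite $E$ and any IRM objective.*

*(i) In the Gaussian model, suppose that the pairs $(\mu_e,\sigma_e)$ are distinct, that $\sigma_1>\sigma_e$ for all $e\ge2$, and that $\mu_1\ne0$. Then Theorem 2 applies with $\nu_k=\mathcal N(0,k^2I)$. Up to relabeling, these conditions hold for Lebesgue-almost all parameters.*

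*(ii) For any $h_0,h_1$ as in Theorem 2, its remaining hypotheses hold on a residual set of density tuples $(q_{e,y})$ in the $L^1$ topology.*

The test environments in part (i) belong to the Gaussian model. As $|\mu_c|/\sigma_c$ grows, the worst-case risk of the causal predictor tends to zero, while that of every IRM solution remains at least $H(\pi)$.

For IRMv1, the variances may also coincide.

**Proposition 1 (IRMv1 with Arbitrary Variances).** *In the Gaussian model, suppose that the $2E$ laws $\mathcal N(\pm\mu_e,\sigma_e^2I)$ are distinct. Then the conclusion of Theorem 2(i), with $\nu_k=\mathcal N(0,k^2I)$, holds for IRMv1 at every $\Lambda\in[0,\infty]$.*

Some exceptional set is unavoidable. If the training set is closed under $(\mu,\sigma)\mapsto(-\mu,\sigma)$, then $\sum_eq_{e,0}=\sum_eq_{e,1}$. The causal predictor is then the unique minimizer of $R$, and hence the unique solution of exact IRM and IRMv1. By Corollary 1, adding a single wider environment with nonzero mean destroys this success.

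### 4.2. Failure Mechanism: The Role of the Widest Environment

In a dominant tail, almost every input comes from environment 1 and has one particular label. The Lagrangian first minimizes the price of that label, and then breaks ties using the price of the other label. Changing $Z$ rescales the two weights by a fixed factor, which does not alter this priority.

The other environments could still matter if many predictions had the same two prices. However, the multiplier term vanishes on a calibrated population, so the prices at $v$ must average to $H(v)$. Strict concavity of $H$ then leaves only one limiting prediction.

## 5. IRM in the Regression Regime

In each environment, let $(Z,U,Y)$ be a centered nondegenerate Gaussian vector with

$$Y=\beta\cdot Z+\varepsilon,\qquad \varepsilon\text{ independent of }Z.$$

The vector $\beta$ is shared, and the covariances may otherwise vary, with $\operatorname{Var}(\varepsilon)$ bounded. The causal predictor $\beta\cdot Z$ then has finite worst-case risk. Let $Q_t$ be the environment in which $(Z,Y)$ has its law from a fixed training environment and $U\sim\mathcal N(0,t^2I)$ is independent of it.

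### 5.1. Worst-Case Risk of the Solutions

**Theorem 3 (Quadratic Blow-Up).** *Suppose that the matrices $\operatorname{Cov}_e(U\mid Z)$ are pairwise distinct and that $\operatorname{Cov}_e(U,\varepsilon)\ne0$ for every $e$. For every IRM objective there are $c_0>0$ and $t_k\to\infty$ such that every minimizing sequence satisfies*

$$\liminf_{n\to\infty}R_{Q_{t_k}}(f_n)\ge c_0\,t_k^2\qquad\text{for all }k.$$

*In particular, $R^{\rm OOD}(f_n)\to\infty$, and every solution has infinite worst-case risk.*

The hypotheses hold for almost all covariance parameters, whatever the number of environments. The ERM solution $\sum_ep_e\eta_e/\sum_ep_e$ grows at most linearly, so its risk in $Q_t$ is $O(t^2)$. Along the sequence $t_k$, invariance therefore improves on ERM by at most a constant factor.

Example 1 of Arjovsky et al. (2019) is

$$Z\sim\mathcal N(0,\sigma_e^2),\qquad Y=Z+\mathcal N(0,\sigma_e^2),\qquad U=Y+\mathcal N(0,1).$$

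Here $\operatorname{Var}_e(U\mid Z)=\sigma_e^2+1$ and $\operatorname{Cov}_e(U,\varepsilon)=\sigma_e^2$. Theorem 3 thus applies to every finite set of distinct positive variances, including their choice $\{10,20\}$.

### 5.2. Failure Mechanism: The Role of the Multiplier's Growth

At distance $t$, one environment outweighs the others by a factor exponential in $t^2$. By (1), the multiplier at $v$ is at most exponential in $v^2$. The other environments therefore have no influence on comparisons between predictions up to a small multiple of $t$.

To keep predictions small at all distances, the price charged by the dominant environment would have to grow at least linearly. To keep larger predictions from becoming more attractive, it would have to grow sublinearly. These requirements are incompatible.

## 6. Conclusion

We characterized the population optimum of nonlinear IRM and showed that, in the standard models, optimizing the objective forces worst-case failure for almost every finite training set. Any worst-case guarantee must therefore rely on something further, such as a restriction on the representation.

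Our results concern worst-case risk under the training loss. The optimization accuracy at which failure becomes unavoidable can be extremely fine, because the relevant inputs are rare in training. We also leave open exact IRM in Gaussian classification when the largest variance is tied, a null set on which Proposition 1 covers only IRMv1.

## Appendix A. Proof of Theorem 1

We use Lyapunov's theorem in the following form (Lyapunov 1940, Dvoretzky et al. 1951). If $F:\mathbb R^d\to\mathbb R^n$ is integrable and $\omega:\mathbb R^d\to[0,1]$ is measurable, then some Borel set $B$ satisfies $\int_BF=\int\omega F$.

**Lemma A1 (Two Calibrated Levels).** *There are distinct $v_0,v_1\in I$ and measurable $\omega_0,\omega_1\ge1/4$ with $\omega_0+\omega_1=1$ and $\int\omega_i(x)\,r(x,v_i)\,dx=0$ for $i=0,1$. Moreover, some invariant predictor takes values in $\{v_0,v_1\}$.*

*Proof.* By Assumption 1(b), the map $b\mapsto(\int bp_e,\int bp_e\eta_e)_e$ from bounded functions to $\mathbb R^{2E}$ is onto. Choose a bounded $b$ with $\int bp_e=0$ and $\int bp_e\eta_e=1$ for all $e$. For small $s>0$, take

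$$\omega_1=\tfrac{1+sb}{2},\quad\omega_0=\tfrac{1-sb}{2},\quad v_1=\bar y+s,\quad v_0=\bar y-s.$$

Then $\int\omega_ip_e=1/2$ and $\int\omega_ip_e\eta_e=v_i/2$, as required. For the last claim, apply Lyapunov's theorem to $\omega_1$ and $F=(p_e,p_e\eta_e)_e$. ∎

**Lemma A2 (Multiplier Bound).** *Let $\{v_0,v_1\}\subseteq G\subseteq I$ and $\lambda:G\to\mathbb R^E$. Suppose a measurable function $\phi$ satisfies $\phi\le L_\lambda(\cdot,v)$ for all $v\in G$, and $\int\phi\ge0$. Then $\phi$ is integrable and (1) holds on $G$.*

*Proof.* Write $L_i=L_\lambda(\cdot,v_i)$. Since $\omega_i\ge1/4$,

$$\phi\le\min(L_0,L_1)\le\omega_0L_0+\omega_1L_1-\tfrac14|L_0-L_1|.$$

By Lemma A1, $\int\omega_iL_i=\int\omega_i\,c(\cdot,v_i)\le R(v_i)$. Hence $\|L_0-L_1\|_1\le4(R(v_0)+R(v_1))$, and

$$\big\|\lambda(v_0)\cdot r(\cdot,v_0)-\lambda(v_1)\cdot r(\cdot,v_1)\big\|_1\le5\big(R(v_0)+R(v_1)\big).$$

By Assumption 1(b) and $v_0\ne v_1$, the left side is a norm of $(\lambda(v_0),\lambda(v_1))\in\mathbb R^{2E}$. So $\|L_0\|_1\le C_0$ for a constant depending only on the environments. It follows that $\int\phi_-\le\int\phi_+\le C_0$.

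For $v\in G$ we have $\lambda(v)\cdot r(\cdot,v)\ge\phi-c(\cdot,v)$. Integrating negative parts gives $\kappa(v)|\lambda(v)|\le C_0+R(v)$. ∎

**Lemma A3 (Finitely Many Constraints).** *Let $G$ be either $I$ or a finite subset of $I$ containing $v_0,v_1$. Consider Definition 2 for $G$-valued predictors, with $g_1,\dots,g_m$ continuous and linearly independent on $G$. Let $\mathcal J_G^*$ be the optimal value. There is $\lambda=\sum_jb_jg_j$ such that $\phi_G=\inf_{v\in G}L_\lambda(\cdot,v)$ satisfies*

$$\int\phi_G\ge\mathcal J_G^*,\qquad\int\big[L_\lambda(x,f(x))-\phi_G(x)\big]dx\le\mathcal J(f)-\mathcal J_G^*$$

*for every admissible $G$-valued $f$.*

*Proof.* Let $S$ be the set of pairs $(R(f),T(f))$ over such $f$, where $T=(T_1,\dots,T_m)$. This set is convex. Indeed, given $f$ and $f'$, apply Lyapunov's theorem with constant $\omega$ to the difference of their integrands, and use $f$ on $B$ and $f'$ elsewhere.

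For any $b=(b_j)$ and $\lambda=\sum_jb_jg_j$,

$$\inf_{(\rho,\tau)\in S}(\rho+b\cdot\tau)=\inf_f\int L_\lambda(x,f(x))\,dx=\int\phi_G.\tag{3}$$

For the second equality, let $f$ choose the best of the first $n$ points of a countable dense subset of $G$. Then use continuity in $v$ and monotone convergence.

If $\Lambda=0$, take $b=0$.

If $0<\Lambda<\infty$, the function $\rho+\Lambda|\tau|^2$ attains its minimum $\mathcal J_G^*$ on the closure of $S$, say at $(\rho^*,\tau^*)$. Take $b=2\Lambda\tau^*$. First-order optimality and (3) give $\int\phi_G=\rho^*+2\Lambda|\tau^*|^2\ge\mathcal J_G^*$. The second integral in the lemma equals

$$R(f)-\rho^*+2\Lambda\tau^*\cdot(T(f)-\tau^*),$$

which is at most $\mathcal J(f)-\mathcal J_G^*$ by convexity of $|\cdot|^2$.

If $\Lambda=\infty$, then $\mathcal J_G^*$ is finite by Lemma A1. Separate $S$ from the disjoint convex set $\{(\rho,0):\rho<\mathcal J_G^*\}$. This gives $(\alpha,b)\ne0$ with $\alpha\ge0$ and $\alpha\rho+b\cdot\tau\ge\alpha\mathcal J_G^*$ on $S$.

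Suppose $\alpha=0$. Then $\rho+Mb\cdot\tau\ge0$ on $S$ for every $M>0$. By (3) and Lemma A2, $M\lambda$ satisfies (1) on $G$ for every $M$. Thus $\lambda=0$ and $b=0$, a contradiction. We may therefore take $\alpha=1$, and (3) gives $\int\phi_G\ge\mathcal J_G^*$. If $T(f)=0$, the second integral equals $R(f)-\int\phi_G$, as needed. Otherwise $\mathcal J(f)=\infty$. ∎

**Proof of Theorem 1.** For relaxed IRM, apply Lemma A3 with $G=I$, and then Lemma A2.

For exact IRM, take increasing finite sets $G_n\supseteq\{v_0,v_1\}$ whose union $D$ is dense in $I$. Apply Lemma A3 on $G_n$, with $\Lambda=\infty$ and with the indicators of the points of $G_n$ as the $g_j$. The feasible predictors are exactly the invariant $G_n$-valued ones. We obtain $\lambda_n$ with

$$\int\min_{v\in G_n}L_{\lambda_n}(x,v)\,dx\ge\mathcal J^*\ge0 .$$

Each $\lambda_n$ satisfies (1) on $G_n$ by Lemma A2. A diagonal subsequence therefore converges on $D$ to some $\lambda$ satisfying (1). For fixed $k\le n$, the display remains true with the minimum over $G_k$. Let $n\to\infty$ by dominated convergence, and then $k\to\infty$ by monotone convergence. The function $\phi=\inf_{v\in D}L_\lambda(\cdot,v)$ satisfies $\int\phi\ge\mathcal J^*$ and is integrable.

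The closure of the graph of $\lambda$ in $I\times\mathbb R^E$ has nonempty compact sections, because the bound (1) is continuous. Such a set admits a Borel selection (Kuratowski and Ryll-Nardzewski 1965). Use it to extend $\lambda$ to $I\setminus D$. By continuity, the extension satisfies (1) and $\inf_{v\in I}L_\lambda(\cdot,v)=\phi$.

Now let $f$ be invariant with finite risk, and let $K\subset I$ be compact. Invariance gives $\int_{\{f\in K\}}\lambda(f)\cdot r(x,f)\,dx=0$. Hence

$$\int_{\{f\in K\}}\Delta(x,f)\,dx=\int_{\{f\in K\}}\big(c(x,f)-\phi\big)\,dx.$$

Letting $K$ increase to $I$ yields $\int\Delta(x,f)\,dx=R(f)-\int\phi$. Since $\Delta\ge0$, taking the infimum over $f$ shows that $\int\phi\le\mathcal J^*$. So $\int\phi=\mathcal J^*$, and (2) is an equality. ∎

**Proof of Remark 1.** Let $(f_n)$ be minimizing for exact IRM, and let $X$ have the pooled training law. Since the risks are bounded and $c(x,v)\to\infty$ at the ends of $I$, the laws of $(X,f_n(X))$ are tight on $\mathbb R^d\times I$. Take a weak limit $(X,V)$ along a subsequence.

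The first marginal is fixed, so $\mathbb E[a(X)b(f_n(X))]\to\mathbb E[a(X)b(V)]$ for integrable $a$ and compactly supported continuous $b$. After division by the pooled density, $b(v)r(x,v)$ and $b(v)c(x,v)$ are finite sums of such products. The kernel from $X$ to $V$ is therefore invariant and has risk at most $\mathcal J^*$. The last paragraph of the preceding proof applies equally to kernels, so its risk equals $\mathcal J^*$.

In the Gaussian model with $\dim Z\ge2$, the component of $Z$ orthogonal to $\mu_c$ is independent of all other variables, with a fixed atomless law. Average the kernel over this component, and then use the component as the random seed. ∎

## Appendix B. Proofs for Section 4

**Verification of Assumption 1.** Part (a) is immediate. Put $\pi_1=\pi$, $\pi_0=1-\pi$ and $w_{e,y}(x)=\pi_yh_y(z)q_{e,y}(u)$. These $2E$ functions have the same span as those in part (b). They are independent because $h_1/h_0$ is nonconstant and each family $(q_{e,y})_e$ is independent.

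For part (c), suppose that almost everywhere

$$\xi\cdot r(x,v)=\pi_1(1-v)h_1(z)\sum_e\xi_eq_{e,1}(u)-\pi_0v\,h_0(z)\sum_e\xi_eq_{e,0}(u)\ge0 .$$

The ratio $h_1/h_0$ takes arbitrarily large and small values. So $\sum_e\xi_eq_{e,1}\ge0\ge\sum_e\xi_eq_{e,0}$ almost everywhere. Both sums integrate to $\sum_e\xi_e$, so both vanish and $\xi=0$. Compactness of the unit sphere gives $\kappa(v)>0$.

Let $\lambda$ be given by Theorem 1, and put $\psi_{e,y}(v)=\ell(v,y)+\lambda_e(v)(y-v)$. These functions are bounded on compact subsets of $(0,1)$, and

$$L_\lambda(x,v)=\sum_{e,y}w_{e,y}(x)\psi_{e,y}(v),\qquad v\,\psi_{e,1}(v)+(1-v)\,\psi_{e,0}(v)=H(v).\tag{4}$$

Define

$$\mathrm{err}_y(x,v)=\frac{w_{1,1-y}(x)}{w_{1,y}(x)}+\frac{\sum_{e\ge2}p_e(x)+\Delta(x,v)}{w_{1,1-y}(x)}.$$

Let $V_y$ be the set of $\bar v\in(0,1)$ for which some sequence $(x_k,v_k)$ has $v_k\to\bar v$ and $\mathrm{err}_y(x_k,v_k)\to0$.

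**Lemma B1 (Collapse).** *If $V_0$ and $V_1$ are both nonempty, each is a single point.*

*Proof.* By symmetry it suffices to treat $V_1$. Write $\psi_y=\psi_{1,y}$. Let $\mathcal C$ be the closure of $\{(v,\psi_1(v),\psi_0(v))\}$ in $(0,1)\times\mathbb R^2$.

Take $\bar v\in V_1$ with its sequence, and put $\epsilon_k=w_{1,0}(x_k)/w_{1,1}(x_k)\to0$. Divide the inequality $L_\lambda(x_k,v_k)\le L_\lambda(x_k,v)+\Delta(x_k,v_k)$ by $w_{1,1}(x_k)$. The terms from $\Delta$ and from environments $e\ge2$ are $o(\epsilon_k)$, uniformly for $v$ in compact sets. Hence, for every $(v,a',b')\in\mathcal C$,

$$\psi_1(v_k)+\epsilon_k\psi_0(v_k)\le a'+\epsilon_kb'+o(\epsilon_k).\tag{5}$$

Pass to a subsequence with $(\psi_1(v_k),\psi_0(v_k))\to(a,b)$, so that $(\bar v,a,b)\in\mathcal C$. Letting $k\to\infty$ in (5) gives $a\le a'$. Thus $a=\inf\psi_1$, and this infimum is finite. If $a'=a$, then (5) and $\psi_1(v_k)\ge a$ give $b\le b'$.

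So $(a,b)$ is the lexicographic minimum of the last two coordinates over $\mathcal C$, and it does not depend on $\bar v$. By (4), every point of $V_1$ is a zero of

$$F(v)=H(v)-va-(1-v)b.$$

The same argument applied to a point of $V_0$ shows that $\inf\psi_0$ is finite. By (4),

$$v\psi_1(v)\le H(v)-(1-v)\inf\psi_0\to0\qquad\text{as }v\to1.$$

Hence $a\le0$, that is, $F(1)\ge0$. If $F(v')=0$ with $v'<1$, strict concavity gives $F>0$ on $(v',1)$. So $F$ has at most one zero in $(0,1)$. ∎

**Proof of Theorem 2.** Let $(f_n)$ be a minimizing sequence with $\sup_{n,k}R_{Q[\nu_k]}(f_n)\le M<\infty$. For part (i), it suffices to show that $M\ge H(\pi)$.

By (2), we may pass to a subsequence with $\Delta(x,f_n(x))\to0$ almost everywhere. Each $Q[\nu_k^y]$ has an absolutely continuous feature law. We can therefore choose $n_k$ such that $F_k=f_{n_k}(X)$ satisfies

$$\Delta(X,F_k)\le\tfrac1k\min\big(w_{1,0}(X),w_{1,1}(X)\big)$$

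with probability at least $1-1/k$, under both $Q[\nu_k^0]$ and $Q[\nu_k^1]$. The ratio $h_1(Z)/h_0(Z)$ has a fixed law on $(0,\infty)$. Definition 3 then gives $\mathrm{err}_y(X,F_k)\to0$ in probability under $Q[\nu_k^y]$.

Let $\zeta=\min_{y'}P(Y=y'\mid Z)$, a positive variable with a fixed law. Under $Q[\nu_k^y]$,

$$\mathbb E\Big[\zeta\log\frac1{\min(F_k,1-F_k)}\Big]\le R_{Q[\nu_k^y]}(f_{n_k})\le2M.$$

The laws of $F_k$ are therefore tight in $(0,1)$.

Let $\bar v$ lie in the support of a subsequential limit. Along that subsequence, each neighborhood of $\bar v$ eventually contains $F_k$ with probability bounded away from zero, while $\mathrm{err}_y(X,F_k)\to0$ in probability. Thus $\bar v\in V_y$. Both $V_0$ and $V_1$ are nonempty, so Lemma B1 gives $V_y=\{\bar v_y\}$. Consequently $F_k\to\bar v_y$ in probability under $Q[\nu_k^y]$. Taking $f_n=f$ proves part (ii).

Since the loss is nonnegative and continuous,

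$$\liminf_kR_{Q[\nu_k^y]}(f_{n_k})\ge\pi\,\ell(\bar v_y,1)+(1-\pi)\,\ell(\bar v_y,0)\ge H(\pi).$$

Averaging over $y$ gives $M\ge H(\pi)$. ∎

**Proof of Corollary 1.** (i) The function $\log(h_1/h_0)$ is linear and nonzero. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins 1968). Let $W$ be standard Gaussian, and let $\nu_k^y$ be the law of $kW$ given $(2y-1)\mu_1\cdot W>0$. On this event, for $e\ge2$ and either $y'$,

$$\log\frac{q_{1,1-y}(kW)}{q_{1,y}(kW)}=-\frac{2k|\mu_1\cdot W|}{\sigma_1^2},\qquad\log\frac{q_{e,y'}(kW)}{q_{1,1-y}(kW)}=-\frac{k^2|W|^2}{2}\big(\sigma_e^{-2}-\sigma_1^{-2}\big)+O(k).$$

Both tend to $-\infty$ almost surely, and $\nu_k=\mathcal N(0,k^2I)$.

(ii) For each $k$ and $y$, consider the condition

$$\int\Big(\min\Big\{\tfrac1kq_{1,y}-q_{1,1-y},\ \tfrac1kq_{1,1-y}-\sum_{e\ge2,\,y'}q_{e,y'}\Big\}\Big)_+du>0 .$$

It is open because the integral is $L^1$-continuous. It is dense because we can set the densities to suitable constants on a small ball and renormalize. When it holds, let $\nu_k^y$ be any absolutely continuous law carried by the set where the minimum is positive. If it holds for all $k,y$, Definition 3 is satisfied.

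Linear independence is also open and dense. So is the condition that a density's zero set has measure less than $1/k$ in the ball of radius $k$. The intersection of these countably many sets is residual, and its members satisfy the hypotheses. ∎

**Proof of Proposition 1.** Assumption 1 holds as above, and Theorem 1 gives $\lambda_e(v)=b_e\operatorname{logit}v$. With $s=\operatorname{logit}v$,

$$\frac{d}{ds}\psi_{e,1}=(1-v)(b_e-1-b_e\,sv).$$

The derivative of $sv$ in $s$ has the sign of $1+e^s+s$, which changes sign once. So $\psi_{e,1}$ has at most two critical points. Two global minimizers would force a third critical point between them, so there is at most one. The same holds for $\psi_{e,0}(v)=\psi_{e,1}(1-v)$.

For almost every $W$, a single pair $(e,y)$ satisfies $q_{e',y'}(kW)/q_{e,y}(kW)\to0$ for all other pairs. It is the pair with the largest $\sigma_e$ and, among those, the largest $(2y-1)\mu_e\cdot W$. This partitions the values of $W$ into finitely many cones.

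Take a minimizing sequence with test risks bounded by $M$, and condition on each cone of positive probability. As in the proof of Theorem 2, choose $n_k$ so that, on every cone, $F_k$ is tight and $\Delta(X,F_k)/w_{e,y}(X)\to0$ in probability. Divide the Lagrangian by $w_{e,y}(X)$. Every support point of a limit law of $F_k$ then minimizes the continuous function $\psi_{e,y}$. Thus $F_k$ tends to a constant on each cone. Since $W$ is independent of $Y$, we get $M\ge H(\pi)$. ∎

## Appendix C. Proof of Theorem 3

Let $\Omega_e=\operatorname{Cov}_e(U\mid Z)^{-1}$, which is the $U$-block of the precision matrix of $X$. The function $\eta_e$ is linear, and its coefficient on $u$ is $\gamma_e=\Omega_e\operatorname{Cov}_e(U,\varepsilon)\ne0$.

Choose $\theta$ such that the numbers $a_e=\theta^\top\Omega_e\theta$ are distinct and all $\gamma_e\cdot\theta$ are nonzero. This excludes only a null set. Relabel so that $a_1$ is the smallest, and choose the sign of $\theta$ so that $\gamma_1\cdot\theta>0$. Fix $\alpha>0$ with $|a_e-a_{e'}|\ge\alpha$ for all $e\ne e'$.

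For $t\ge1$ and $x$ in the unit ball around $(0,\pm t\theta)$,

$$\big|\log p_e(x)+a_et^2/2\big|\le C_1t,\qquad\big|\eta_e(x)\mp t\,\gamma_e\cdot\theta\big|\le C_1.\tag{6}$$

**Step 1: Assumption 1 and the size of the multiplier.** Part (a) holds with $\bar y=0$. For part (b), evaluate a nontrivial combination $\sum_ep_e(\xi_e+\xi_e'\eta_e)$ at $(0,t\theta)$. By (6), the nonzero term with the smallest $a_e$ dominates as $t\to\infty$. The combination is continuous, so it does not vanish almost everywhere.

For part (c), we prove that

$$\kappa(v)\ge e^{-C(1+v^2)}.\tag{7}$$

Fix $v$ and a unit vector $\xi$. Put $\tau=C_2(1+|v|)$, with $C_2\ge1$ large. For $t\in[\tau,E\tau]$ and $x$ in the balls above, $\eta_e(x)-v$ has the sign of $\pm\gamma_e\cdot\theta$. Its modulus lies in $[1,C_3\tau]$, where $C_3$ does not depend on $C_2$.

For indices with $\xi_e\ne0$, set

$$s_e(j)=\log|\xi_e|-a_e\,j\tau^2/2,\qquad j=1,\dots,E^2.$$

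Each difference $s_e-s_{e'}$ is an arithmetic progression with step at least $\alpha\tau^2/2$ in modulus. So it has modulus below $\alpha\tau^2/4$ for at most one $j$. There are fewer than $E^2$ pairs. Hence, for some $j$, the largest value $s^*$ exceeds all others by at least $\alpha\tau^2/4$.

Take $t=\sqrt j\,\tau$. On either ball, the corresponding term of $\xi\cdot r(x,v)$ has modulus at least $e^{s^*-C_1E\tau}$. The other terms total at most

$$EC_3\tau\,e^{s^*-\alpha\tau^2/4+C_1E\tau},$$

which is at most half as much when $C_2$ is large. The leading term is negative on one of the two balls. Moreover, $s^*\ge-\frac12\log E-\frac12E^2\tau^2\max_ea_e$. Integrating over that ball proves (7).

Let $\lambda$ be given by Theorem 1, and put $A_e(v)=\lambda_e(v)-2v$. By (1) and (7), $|A_e(v)|\le e^{C_4(1+v^2)}$. Expanding the square gives

$$L_\lambda(x,v)=c(x,0)+\sum_ep_e(x)\big[(\eta_e(x)-v)A_e(v)-v^2\big].$$

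**Step 2: Reduction to one environment.** Choose $\delta>0$ and a closed ball $\Theta$ around $\theta$ such that every $\vartheta\in\Theta$ satisfies $\gamma_1\cdot\vartheta\ge\delta$ and $\vartheta^\top(\Omega_e-\Omega_1)\vartheta\ge2\delta$ for all $e\ge2$. Let

$$B_t^\pm=\{(z,\pm t\vartheta):|z|\le1,\ \vartheta\in\Theta\}.$$

For large $t$, on these sets, $p_e/p_1\le e^{-\delta t^2/2}$ for $e\ge2$, $\ \pm\eta_1\ge\delta t/2$, and all $\eta_e$ are $O(t)$.

Fix $0<\delta_0\le\delta/4$ with $C_4\delta_0^2\le\delta/4$. Uniformly over $x\in B_t^\pm$ and $|v|\le\delta_0t$, as $t\to\infty$,

$$\frac{L_\lambda(x,v)-c(x,0)}{p_1(x)}=(\eta_1(x)-v)A_1(v)-v^2+o(1),\qquad\frac{\delta t}4\le\pm(\eta_1(x)-v)\le C_5t.\tag{8}$$

**Step 3: Predictions cannot stay small.** Put $\Gamma=8C_5/\delta\ge2$ and $\delta_1=\delta_0/(2\Gamma)$. Call $t$ *tame* if, for both signs, there are $x^\pm\in B_t^\pm$ and $|v^\pm|\le\delta_1t$ with $\Delta(x^\pm,v^\pm)\le p_1(x^\pm)$. We claim that there are arbitrarily large $t$ that are not tame.

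Let $N(s)=\sup_{|v|\le s}|A_1(v)|$, which is finite. Take a large tame $t$ and any $|v|\le\delta_0t$. Choose the sign for which $(\eta_1(x^\pm)-v)A_1(v)\le0$. We have $L_\lambda(x^\pm,v)\ge L_\lambda(x^\pm,v^\pm)-p_1(x^\pm)$, so (8) gives

$$\frac{\delta t}4|A_1(v)|+v^2\le C_5t\,N(\delta_1t)+\delta_1^2t^2+2\le C_5t\,N(\delta_1t)+\frac{\delta_0^2t^2}2.\tag{9}$$

Taking $v=\delta_0t$ yields

$$C_5t\,N(\delta_1t)\ge\delta_0^2t^2/2.\tag{10}$$

Substituting (10) into (9) and taking the supremum over $v$ gives $N(\delta_0t)\le\Gamma N(\delta_1t)$.

If all large $t$ were tame, we would have $N(2\Gamma s)\le\Gamma N(s)$ for all large $s$. Then $N(s)/s\to0$ along a geometric sequence of ratio $2\Gamma$. This contradicts (10), which bounds $N(s)/s$ below by a positive constant. The claim follows.

**Step 4: The risk bound.** Let $t$ be large and not tame. One of the sets $B_t^\pm$, call it $B$, satisfies $\Delta(x,v)>p_1(x)$ for all $x\in B$ and $|v|\le\delta_1t$. By (2), every minimizing sequence has

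$$P_1\big(X\in B,\ |f_n(X)|\le\delta_1t\big)\le\mathcal J(f_n)-\mathcal J^*\to0 .$$

The feature law of $Q_t$ is absolutely continuous with respect to that of environment 1. So the same event has vanishing probability under $Q_t$.

The probability $p_0=Q_t(X\in B)$ is positive and does not depend on $t$ or on the sign. Under $Q_t$ we have $\mathbb E[Y\mid X]=\beta\cdot Z$, and $|\beta\cdot Z|\le|\beta|$ on $B$. Therefore

$$\liminf_nR_{Q_t}(f_n)\ge\liminf_n\mathbb E_{Q_t}\big(f_n(X)-\beta\cdot Z\big)^2\ge p_0(\delta_1t-|\beta|)^2\ge\tfrac14p_0\delta_1^2t^2 .$$

Taking a sequence of such $t$ tending to infinity completes the proof. ∎
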